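# A Majorization Law for Linear Feedback Communication, Estimation, and Control at the Capacity of Colored Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a Gaussian channel with noiseless feedback, the information rate of a linear code equals the decay rate of the determinant of a Cramér–Rao bound (CRB). We ask how this rate can be divided among the eigenvalues of the CRB, and we answer the question at capacity. For every scalar channel with nonwhite minimum-phase noise and every average power budget, the zeros of the optimal noise-to-output filter define a sequence of exponents. A list of decay rates is attained by capacity-achieving linear codes, time-varying and of any dimension, if and only if it is weakly majorized by this sequence. Consequently, a fully observed, controllable, antistable plant can be stabilized over the channel by linear time-varying strategies arbitrarily close to the Shannon limit if and only if the logarithms of the moduli of its eigenvalues satisfy the same condition. Nonlinear strategies always approach that limit. Finally, for fixed $n$, the worst-case fraction of capacity achieved by time-varying linear codes of dimension $n$ over channels of order at most $m$ is $(2+o(1))n/m$ as $m\to\infty$.

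## I. Introduction

Linear codes achieve the feedback capacity of Gaussian channels with memory. They have been studied from three directions.

1) *Estimation.* Schalkwijk and Kailath [2] repeatedly transmit the receiver's estimation error, and Butman [3] extended their scheme to colored noise. Su, Han and Shamai [4] showed that a time-invariant scheme with a scalar message falls short of capacity on some second-order channels.

2) *Information theory.* Cover and Pombra [5] characterized the finite-horizon capacity, and Kim [6] expressed its limit as a variational problem. Uniqueness and the structure of the maximizer are treated in [7], [8]. For rational spectra, Fay and Sabag [9] and Su and Han [10] proved that a time-invariant encoder of finite dimension achieves capacity. In [10] that encoder is built from the zeros of the optimal noise-to-output filter.

3) *Control.* Elia [11] related feedback coding to stabilization. Ardestanizadeh and Franceschetti [12] identified the capacity with the largest instability that linear control can tolerate, the plant being chosen to suit the channel. For a *prescribed* plant, linear strategies are known to reach the Shannon limit under white noise [13], [14], and for one unstable pole under first-order moving-average noise [15]. Over parallel white channels they can fail [16], and majorization conditions for vector channels appear in [17].

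Liu and Elia [1] brought these directions together. They showed that the information rate of a linear code, the decay rate of the CRB of an associated estimation problem, and the Bode integral of an associated control problem are equal. Each of these quantities is the logarithm of a determinant. An estimator, however, has an error in each direction, and a controller must overcome each unstable mode. This leads to our question: *when the determinant of the CRB decays at the rate of capacity, how fast can its individual eigenvalues decay?*

Under white noise every division of the rate is possible. Under colored noise the channel selects one division, and a linear code can only make it more even. Our results are the following.

1) The attainable decay rates at capacity are exactly those weakly majorized by a sequence $\rho(P)$, read off from the zeros of the optimal filter (Proposition 1). The noise spectrum need not be rational.

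2) The same condition decides whether a fully observed, controllable, antistable plant can be stabilized linearly at the Shannon limit (Proposition 2).

3) On channels of order at most $m$, linear codes of fixed dimension $n$ guarantee the fraction $(2+o(1))n/m$ of capacity as $m\to\infty$, and the constant 2 is sharp (Proposition 3).

The closest earlier results are [10] and [17]. For rational spectra, the scheme of [10] supplies one vertex of our region. The main new step is the converse, which covers all time-varying codes. In contrast to [17], our channel is scalar and has no given subchannels. The main tool is a Bode-type inequality for time-varying systems, taken on circles inside the unit disc.

Section II gives an example. Sections III and IV introduce the model and the exponents. Section V proves the majorization law, Section VI interprets it in the three settings, and Section VII treats fixed encoder dimension. The longer proofs are in the appendices.

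**Notations:** Logarithms are natural. A prime denotes transposition, so $A^T$ is a power. Matrix norms are Frobenius norms. The variable $z$ is the unit delay, $\int f$ is the mean of $f$ on the unit circle, and $f_s(z):=f(sz)$. We always write $s=e^{-\tau}$. The Hardy space with real coefficients is $\mathcal H^2$, and $\mathcal A:=\{F\in\mathcal H^2:F(0)=1\}$. The $T\times T$ lower triangular Toeplitz matrix of $F$ is $\mathbf F_T$.

For nonnegative lists, sorted decreasingly and padded with zeros, $R\prec_w\rho$ means that $\sum_{i\le j}R_i\le\sum_{i\le j}\rho_i$ for all $j$. For lists of equal finite length, this holds exactly when $R$ lies coordinatewise below a convex combination of permutations of $\rho$ [18].

## II. Motivating example: two channels with the same capacity

Consider the noise filters

$$H_1(z)=\frac{1-7z/8}{1-z/4},\qquad H_2(z)=H_1(z^2).$$

At power $P=125/12$, both channels have feedback capacity $\log4$. Their optimal noise-to-output filters are $F_1(z)=(1-4z)/(1-z/4)$ and $F_1(z^2)$; see Remark 1. The first vanishes at $1/4$, which gives $\rho=(\log4)$. The second vanishes at $\pm1/2$, which gives $\rho=(\log2,\log2)$.

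Each state matrix below has determinant 4, so its Shannon limit is $125/12$ on either channel. The table shows whether linear time-varying strategies can approach that limit.

| State matrix | Channel 1 | Channel 2 |
|---|---|---|
| $4$ | yes | no |
| $\mathrm{diag}(3,4/3)$ | yes | no |
| $\mathrm{diag}(2,2)$ | yes | yes |
| $\mathrm{diag}(2,\sqrt2,\sqrt2)$ | yes | yes |

The second and third plants have the same dimension and the same degree of instability. The second fails on channel 2 because $\log3>\rho_1$. Nonlinear strategies approach the limit in all eight cases.

## III. Channel model and linear codes

### A. The channel

The channel is $y_t=u_t+Z_t$ for $t\ge0$, and the encoder sees all past outputs. As in [1], the noise filter $H(z)=\sum h_jz^j$ starts at rest. Thus $Z_t=\sum_{j\le t}h_jN_{t-j}$, with $N_t$ i.i.d. standard Gaussian. We always assume:

**(A1):** $H\in\mathcal A$ is outer (minimum phase), and $H\not\equiv1$.

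Up to scale, this allows every nonconstant spectral density with integrable logarithm. Where stated, we also assume:

**(A2):** $H$ has order at most $m$. That is, $H=p/q$ for real polynomials of degree at most $m$ with no zeros in the closed unit disc.

Boundary effects in a block of length $T$ are measured by

$$\ell_T:=\sum_{j\ge1}\min(j,T)\,h_j^2=o(T).$$

### B. Codes and their exponents

A *linear code* of length $T$ and dimension $n$ sends $u=\Gamma W+\mathcal Gy$. Here $W\sim\mathcal N(0,I_n)$ is independent of the noise, $\Gamma\in\mathbb R^{T\times n}$ is arbitrary, and $\mathcal G$ is strictly lower triangular. This is the coding structure of [1] without the requirement of a time-invariant encoder.

Put $X=(I-\mathcal G)^{-1}\mathbf H_T$ and $V=(I-\mathcal G)^{-1}\Gamma$. Then

$$y=VW+XN,\qquad \mathcal E:=\mathbf E\|u\|^2=\|V\|^2+\|X-\mathbf H_T\|^2 .$$

Every pair $(X,V)$ with $X$ lower triangular and of unit diagonal arises in this way. The Bayesian Fisher information matrix of $W$ is

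$$J=I+V'(XX')^{-1}V .$$

Its inverse is both the CRB and the smoothing error covariance. Let $\mu_1\ge\dots\ge\mu_n\ge1$ be its eigenvalues. The *exponents* of the code are $\alpha_i:=(\log\mu_i)/(2T)$, with $\alpha_i:=0$ for $i>n$. Their sum is the rate:

$$\sum_i\alpha_i=\frac1TI(W;y)=\frac1{2T}\log\det(XX'+VV').$$

**Definition 1.** A sequence of codes with $T\to\infty$ *has power $P$* if $\limsup\mathcal E/T\le P$. It *attains* a nonnegative list $R$ if, with $R$ sorted decreasingly, $\liminf\alpha_i\ge R_i$ for each $i$. The set of $R\in[0,\infty)^n$ attained at power $P$ by codes of dimension $n$ is $\mathcal R_n(P)$. The capacity in dimension $n$ is

$$C_n(P):=\max\Big\{\sum_iR_i:R\in\mathcal R_n(P)\Big\}.$$

By a diagonal argument, the set $\{(P,R):R\in\mathcal R_n(P)\}$ is closed. Rotating $W$ makes $J$ diagonal, with its entries in any desired order. Deleting columns of $V$ then deletes the corresponding exponents, and adding zero columns adds zero exponents. Neither operation increases the energy.

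## IV. The feedback capacity and the characteristic exponents

Call $(F,S)$ *admissible* if $F\in\mathcal A$ and $S\ge|F|^2$ is an even integrable function on the circle. Here $F$ is the filter from $N$ to the output and $S$ is the output spectrum. The input power is

$$\mathcal P(F,S):=\|F-H\|^2+\int(S-|F|^2)=\int S-2\langle F,H\rangle+\|H\|^2 .$$

In these variables, Kim's formula [6, Thm. 3.2] for the feedback capacity reads

$$C(P)=\sup\Big\{\tfrac12\int\log S:\ (F,S)\text{ admissible},\ \mathcal P(F,S)\le P\Big\}.\tag{1}$$

Our proofs use (1) only as a definition. Inequality (6) and Section V-D confirm that it is the largest limiting rate of linear codes in our model. A sequence of codes with power $P$ is *capacity-achieving* if its rate tends to $C(P)$.

The next lemma is essentially known [6]–[10]. We prove it in the form that we need.

**Lemma 1.** Assume (A1). The function $C$ is concave and continuous, and increases strictly from $0$ to $\infty$. Fix $P>0$.

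i) The supremum in (1) is attained by a unique pair $(F,S)$. This pair is characterized by $\mathcal P(F,S)=P$ and the existence of $\lambda>0$ such that, with $w:=1-\lambda/S$,

$$S=\max(\lambda,|F|^2),\qquad \int(wF-H)\bar z^j=0\quad(j\ge1).\tag{2}$$

ii) The function $w\ge0$ is positive on a set of positive measure, and every admissible $(\tilde F,\tilde S)$ satisfies

$$\mathcal P(\tilde F,\tilde S)-\lambda\int\log\tilde S\ \ge\ P-2\lambda C(P)+\int w\big(\tilde S-|\tilde F|^2+|\tilde F-F|^2\big).\tag{3}$$

iii) Under (A2), $\log w$ is integrable, $S=|F|^2$, and the inner factor of $F$ is a Blaschke product of degree at most $m$.

**Proof:** See Appendix A. ∎

**Definition 2.** Let $a_1,a_2,\dots$ be the zeros of $F$ in the open unit disc, counted with multiplicity and ordered by increasing modulus. The *characteristic exponents* of the channel at power $P$ are $\rho_i:=-\log|a_i|$, padded with zeros if the list is finite.

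Jensen's formula gives

$$\int\log|F_s|=\sum_i(\rho_i-\tau)^+\qquad(\tau>0).\tag{4}$$

Hence $\sum\rho_i\le\int\log|F|\le C(P)$. Under (A2), at most $m$ exponents are nonzero, and their sum equals $C(P)$.

**Remark 1.** Every finite list of positive numbers occurs as $\rho$. Let $\theta$ be a real finite Blaschke product with $\theta(0)=1/c\in(0,1)$. Take a constant $0<w<1/(1+c)$ and put $H=1-w+wc\,\theta$. Then $F=c\theta$ and $S=c^2$ satisfy (2) with $\lambda=(1-w)c^2$. So at $P=(1-w)^2(c^2-1)$ the capacity is $\log c$, and $\rho$ is given by the zeros of $\theta$. Section II uses $c=4$ and $w=1/6$.

## V. Necessity and sufficiency of majorization

### A. The main result

**Proposition 1.** Assume (A1). Let $P>0$, $\rho=\rho(P)$, and $R\in[0,\infty)^k$.

i) Every capacity-achieving sequence of linear codes, of arbitrary dimensions, satisfies

$$\limsup\sum_{i\le j}\alpha_i\le\sum_{i\le j}\rho_i\qquad\text{for every }j.$$

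ii) Some capacity-achieving sequence of linear codes attains $R$ if and only if $R\prec_w\rho$.

iii) If $\sum R_i=C(P)$, then $R\in\mathcal R_k(P)$ if and only if $R\prec_w\rho$.

**Remark 2.** Under (A2) and for $k\ge m$, part iii) says that the face $\sum R_i=C(P)$ of $\mathcal R_k(P)$ is the convex hull of the permutations of $(\rho_1,\dots,\rho_k)$. On this face the scalar channel behaves like parallel links of rates $\rho_1,\rho_2,\dots$, where each message coordinate can occupy one link at a time.

### B. A Bode-type inequality inside the unit disc

For a code $(X,V)$, with time indices $0,\dots,T-1$, define

$$f_t(z):=\sum_{j=0}^{T-1-t}X_{t+j,t}\,z^j\in\mathcal A,\qquad v_i(z):=\sum_{t=0}^{T-1}V_{t,i}\,z^t .$$

Thus $f_t$ is the response of the output to $N_t$. Counting the truncated coefficients of $H$ gives

$$\sum_t\|f_t-H\|^2+\sum_i\|v_i\|^2=\mathcal E+\ell_T .$$

**Lemma 2.** For every code, every $k\ge1$, and all $s,\epsilon\in(0,1]$,

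$$\sum_{i\le k}(\alpha_i-\tau)+\frac kT\log\epsilon\ \le\ \frac12\int\log\Phi,\tag{5}$$

where $\Phi(z):=\frac1T\sum_t|f_t(sz)|^2+\frac{\epsilon^2}T\sum_i|v_i(sz)|^2$.

**Remark 3.** At $s=1$ this bounds the finite-horizon Bode integral of [1]. Moving to the circle of radius $s$ subtracts $\tau$ from every exponent, which separates the large exponents from the small ones. The diagonal similarity in the proof is a classical device for Toeplitz matrices [19].

**Proof:** Let $D=\mathrm{diag}(1,s,\dots,s^{T-1})$ and $\tilde X=DXD^{-1}$, and put

$$K=\tilde X\tilde X'+\epsilon^2DVV'D .$$

We have $\det\tilde X=1$, $\tilde X^{-1}DV=DX^{-1}V$, and $D^2\succeq s^{2T}I$. Therefore

$$\det K\ \ge\ \det\big(I+\epsilon^2s^{2T}(J-I)\big)\ \ge\ \prod_{i\le k}\epsilon^2s^{2T}e^{2T\alpha_i}.$$

The columns of $\tilde X$ and $DV$ have generating polynomials $z^tf_t(sz)$ and $v_i(sz)$. So the unit vector $e_\omega=T^{-1/2}(e^{-it\omega})_t$ satisfies $e_\omega^*Ke_\omega=\Phi(e^{i\omega})$. For each $\omega$, the vectors $e_{\omega+2\pi j/T}$ with $0\le j<T$ form an orthonormal basis. Apply Hadamard's inequality in this basis and average over $\omega$. This gives $\log\det K\le T\int\log\Phi$. ∎

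We use the lemma in two ways. First take $s=\epsilon=1$ and $k=n$. The pair $\tilde F=\frac1T\sum f_t$, $\tilde S=\Phi$ is admissible and has power $(\mathcal E+\ell_T)/T$. Hence

$$\sum_i\alpha_i\le C\Big(\frac{\mathcal E+\ell_T}T\Big).\tag{6}$$

This pair also satisfies $\tilde S-|\tilde F|^2+|\tilde F-F|^2\ge\frac1T\sum|f_t-F|^2$. So (3) gives

$$\frac1T\sum_t\int w|f_t-F|^2\ \le\ \frac{\mathcal E+\ell_T}T-P+2\lambda\Big(C(P)-\sum_i\alpha_i\Big).\tag{7}$$

Next take $s<1$ and $\epsilon=1/T$. Let $G\in\mathcal A$ satisfy $g:=\min_{|z|=s}|G|>0$. By Minkowski's inequality,

$$\sqrt\Phi\le|G_s|+\Big(\frac1T\sum_t|(f_t-G)_s|^2+\frac1{T^3}\sum_i|(v_i)_s|^2\Big)^{1/2}.$$

Using $\log(a+b)\le\log a+b/a$ and the Cauchy–Schwarz inequality, we obtain

$$\sum_{i\le k}\alpha_i\le k\tau+\int\log|G_s|+\frac1g\Big(\frac1T\sum_t\|(f_t-G)_s\|^2+\frac{\mathcal E}{T^3}\Big)^{1/2}+\frac{k\log T}T.\tag{8}$$

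### C. Proof of necessity

Fix $\tau>0$ different from all $\rho_i$. We claim that for each $\eta>0$ there is $L$ such that

$$\|f_s\|^2\le\eta\|f\|^2+L\int w|f|^2\qquad(f\in\mathcal H^2).\tag{9}$$

Otherwise there are unit vectors $f^{(j)}$ with $\|f^{(j)}_s\|^2>\eta$ and $\int w|f^{(j)}|^2\to0$. Any weak limit point vanishes almost everywhere on $\{w>0\}$. This set has positive measure, so the limit is the zero element of $\mathcal H^2$. The map $f\mapsto f_s$ is compact, so $\|f^{(j)}_s\|\to0$, a contradiction.

Along a capacity-achieving sequence, the left side of (7) tends to zero, while $\frac1T\sum\|f_t-F\|^2$ stays bounded. By (9),

$$\frac1T\sum_t\|(f_t-F)_s\|^2\to0 .$$

Now (8) with $G=F$, together with (4), gives

$$\limsup\sum_{i\le j}\alpha_i\le j\tau+\sum_i(\rho_i-\tau)^+ .$$

As $\tau\downarrow\rho_j$, the right side tends to $\sum_{i\le j}\rho_i$. This proves i), and hence necessity in ii). In iii), a sequence with power $P$ that attains $R$ is capacity-achieving by (6), so necessity follows there too. ∎

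**Remark 4.** Under (A2) the argument is quantitative. Let $O$ be the outer function with $|O|^2=w$. Then $\|f_s\|\le\|Of\|/\min_{|z|=s}|O|$, which can replace (9). So every decreasing $R\in\mathcal R_n(P)$ satisfies

$$\sum_{i\le j}R_i\le j\tau+\sum_i(\rho_i-\tau)^++\frac{\sqrt{2\lambda\,(C(P)-\sum_iR_i)}}{\min_{|z|=s}|F|\ \min_{|z|=s}|O|}.$$

If $\rho_j>\rho_{j+1}$, choose $\tau$ between them. Exceeding the $j$th partial sum by $\delta$ then costs at least a constant times $\delta^2$ in rate, with a constant independent of $n$.

### D. Proof of sufficiency

The first lemma is the usual passage from zeros to unstable encoder modes [10], [11], with each exponent tracked separately. We use Yamamoto's theorem [20]: the $T$th root of the $i$th largest singular value of $A^T$ converges to the $i$th largest modulus of an eigenvalue of $A$.

**Lemma 3.** Let $G\in\mathcal A$ with $\|G-H\|^2\le P$. Let $a_1,\dots,a_k$ be a sublist of its zeros in the open disc, closed under conjugation. There are $T\times k$ matrices $V_T$ of bounded norm such that the codes $(\mathbf G_T,V_T)$ have power $P$ and attain $(-\log|a_i|)_{i\le k}$.

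**Proof:** Put $b(z)=\prod(1-z/a_i)$, so that $G/b\in\mathcal H^2$. Let the columns of $V_T$ hold the first $T$ Taylor coefficients of $z^jG/b$, for $0\le j<k$. Then $\mathcal E\le TP+k\|G/b\|^2$.

The columns of $\mathbf G_T^{-1}V_T$ hold the coefficients of the functions $z^j/b$. Their span is invariant under $f\mapsto(f-f(0))/z$, which acts on it by a matrix $A$ with eigenvalues $1/a_i$. Row $t$ of $\mathbf G_T^{-1}V_T$ is therefore $c'A^t$, where $(A,c')$ is observable. Keeping the last $k$ rows gives $J\succeq\kappa(A^T)'A^T$, with $\kappa>0$ independent of $T$. Yamamoto's theorem completes the proof. ∎

**Lemma 4.** Take finitely many codes of dimension $n$, with lengths $T_j$, energies $\mathcal E_j$, and diagonal Fisher matrices $J_j$. There is a code of dimension $n$ and length $\sum T_j$ with Fisher matrix $\prod J_j$ and energy at most $\sum(\sqrt{\mathcal E_j}+\sqrt{\ell_{T_j}})^2$.

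Consequently, $\{(P,R):R\in\mathcal R_n(P)\}$ is convex. Moreover, $\mathcal R_n(P)$ contains every nonnegative $n$-vector that is weakly majorized by one of its elements.

**Proof:** Run the codes in consecutive blocks. The encoder knows all past $N_t$ through the feedback. In block $j$ it subtracts the part of the noise caused by earlier blocks, which has energy at most $\ell_{T_j}$. Each block then sees a channel at rest, and Minkowski's inequality gives the energy bound.

Block $j$ carries the message $W_j$ and produces the output $y^{(j)}$, where

$$W_1=W,\qquad W_{j+1}=J_j^{1/2}\big(W_j-\mathbf E[W_j\mid y^{(j)}]\big).$$

By induction, $W_{j+1}$ is standard Gaussian and independent of the outputs of the first $j$ blocks. The final error covariance of $W$ is thus $\prod J_j^{-1}$. Every input is linear in $W$ and in strictly past noise, so the result is a linear code.

Since $\ell_T=o(T)$, repeating long codes in suitable proportions proves convexity. The last claim follows because $\mathcal R_n(P)$ is also closed under permuting and decreasing coordinates. ∎

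*Sufficiency in Proposition 1 iii).* If $R\prec_w\rho$ and $\sum R_i=C(P)$, then $\sum_{i\le k}\rho_i\ge C(P)\ge\sum_i\rho_i$. So $F$ has at most $k$ zeros. Lemma 3 gives $(\rho_1,\dots,\rho_k)\in\mathcal R_k(P)$, and Lemma 4 gives $R\in\mathcal R_k(P)$.

*Sufficiency in Proposition 1 ii).* Let $\Sigma_T$ be the Toeplitz covariance matrix with spectral density $S$. The stationary output of $F$ is its response from rest plus an independent term, and $S\ge|F|^2$. Hence $\Sigma_T\succeq\mathbf F_T\mathbf F_T'$. Let $V_T^\circ$ be the square root of the difference. Then $\|V_T^\circ\|^2/T\to\int(S-|F|^2)$.

Apply Lemma 3 to $F$ and a finite sublist of its zeros that contains the first $k$, or all of them if there are fewer. The codes $(\mathbf F_T,[V_T\ \,V_T^\circ])$ have power $P$. By the Kolmogorov–Szegő formula, their rate is at least

$$\frac1{2T}\log\det\Sigma_T\ge\frac12\int\log S=C(P).$$

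By (6) they are capacity-achieving. Their Fisher matrices contain those of Lemma 3 as principal submatrices, so by interlacing they attain $(\rho_1,\dots,\rho_k)$.

Finally, concatenate copies of these codes with the first $k$ eigenvalues permuted. By Lemma 4, this preserves the rate and the limiting power. It attains any convex combination of permutations of $(\rho_1,\dots,\rho_k)$, and therefore attains $R$. ∎

## VI. Connections of fundamental limitations

### A. Estimation

For fixed $\Gamma$, the matrix $J$ does not depend on $\mathcal G$. The least energy over $\mathcal G$ is the total one-step prediction mean-square error of the signal $\Gamma W$ observed in the noise $Z$ [1, Props. 1–3].

Proposition 1 therefore describes all Gaussian signal models that are asymptotically optimal for the prediction–smoothing tradeoff of [1]. Suppose the average prediction error is at most $P+o(1)$ and the CRB has determinant $e^{-2T(C(P)+o(1))}$. Then the product of its $j$ smallest eigenvalues is at least

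$$e^{-2T(\rho_1+\dots+\rho_j+o(1))},$$

and this exponent can be attained. In particular, no unit-variance linear functional of $W$ is learned with an exponent above $\rho_1$.

### B. Feedback communication

For scalar messages, the criterion becomes a single equation.

**Corollary 1.** Assume (A1), let $P>0$, and write $C=C(P)$. Then $C_1(P)=C$ if and only if

$$P=(e^{2C}-1)\min_\pm H(\pm e^{-C})^2 .$$

**Remark 5.** The right side is the power that a time-invariant scalar encoder needs for rate $C$ [4]. So whenever such encoders fall short of capacity, as in the examples of [4], all time-varying scalar encoders fall short too.

**Proof:** For real $b$ with $0<|b|<1$, the Cauchy–Schwarz inequality gives

$$\min\{\|G-H\|^2:G\in\mathcal A,\ G(b)=0\}=(b^{-2}-1)H(b)^2 .$$

Take $b=\pm e^{-C}$. By Lemma 3 and (6), this minimum is at least $P$, and equality implies $C_1(P)=C$. Conversely, if $C_1(P)=C$, then $\rho_1=C$ by Proposition 1. So $F$ has exactly one zero, which is real and has modulus $e^{-C}$. Taking $G=F$ shows that the corresponding minimum is at most $P$. ∎

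### C. Feedback control

Consider the plant $x_{t+1}=Ax_t+BU_t+d_t$ in $\mathbb R^n$, under the following assumption.

**(A3):** All eigenvalues of $A$ have modulus greater than 1, and $(A,B)$ is controllable. The state $x_0$ is centered Gaussian with nonsingular covariance. The disturbances $d_t$ are i.i.d. centered Gaussian, possibly zero. The variables $x_0$, $d$ and $N$ are independent.

A *strategy* chooses $u_t$ as a function of $x_0,\dots,x_t$ and $y_0,\dots,y_{t-1}$, and chooses $U_t$ as a function of $y_0,\dots,y_t$. It is *linear* if these functions are linear, with arbitrary memory and time variation. It *stabilizes with power $P$* if

$$\sup_t\mathbf E\|x_t\|^2<\infty,\qquad\limsup\frac1T\sum_{t<T}\mathbf Eu_t^2\le P .$$

Let $P_{\rm all}$ and $P_{\rm lin}$ be the infimal such powers over all strategies and over linear strategies. Let $r_1,\dots,r_n$ be the logarithms of the moduli of the eigenvalues of $A$. The *Shannon limit* $P_0$ is defined by $C(P_0)=\sum r_i$.

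**Proposition 2.** Assume (A1) and (A3). Then:

i) $P_{\rm all}=P_0$.

ii) $P_{\rm lin}=P_0$ if $r\prec_w\rho(P_0)$, and $P_{\rm lin}>P_0$ otherwise.

**Remark 6.** On a channel of order at most $m$, the condition holds whenever $\max r_i\le\frac1m\sum r_i$. For $m=1$ it holds for every plant satisfying (A3). In our setting, this extends the conclusion of [15] to all first-order channels and any number of unstable poles. For $m=2$, Section II gives a scalar Gaussian plant and a scalar Gaussian channel with perfect feedback for which $P_{\rm lin}>P_{\rm all}$. Part i) is in the spirit of [21] and serves as the benchmark for ii).

**Proof:** See Appendix B. ∎

## VII. Asymptotic analysis for a fixed encoder dimension

Liu and Elia [1] define a capacity for each encoder dimension. We now determine how small its time-varying version can be. Let

$$\gamma(n,m):=\inf\frac{C_n(P)}{C(P)},$$

where the infimum is over all $P>0$ and all channels satisfying (A1) and (A2). Proposition 1 and deletion of coordinates give $C_n(P)\ge\rho_1+\dots+\rho_n$. Hence $\gamma(n,m)\ge\min(1,n/m)$. For large $m$, a code designed for dimension $n$ guarantees twice this fraction.

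**Proposition 3.** For every fixed $n\ge1$,

$$\lim_{m\to\infty}m\,\gamma(n,m)=2n .$$

**Remark 7.** The constant has the following origin. A mode with exponent $\tau$ is cheap when $|H|$ is small somewhere on the circle $|z|=e^{-\tau}$. The capacity is large when $|H|$ is small on much of the unit circle. Between these circles, each zero of $H$ contributes at most $\tau/2$ to the mean positive drop of $\log|H|$.

**Proof:** See Appendix C. ∎

## VIII. Conclusions and future work

At capacity, the identity between information rate, CRB decay, and degree of instability refines to a majorization law. A scalar channel with nonwhite minimum-phase noise has characteristic exponents. They determine the attainable eigenvalue decay rates of linear codes, and they determine which plants satisfying (A3) can be stabilized linearly at the Shannon limit.

We have not determined all of $\mathcal R_n(P)$ below capacity. In particular, when majorization fails we prove that $P_{\rm lin}>P_0$, but we do not compute $P_{\rm lin}$. That value, and the corresponding law for vector channels with memory, are left open.

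## Appendix A: Proof of Lemma 1

*The function $C$.* The admissible set is convex and $\mathcal P$ is affine, so $C$ is concave. For an admissible pair, put $S_u=S-|F|^2+|F-H|^2$. Then $\int S_u=\mathcal P(F,S)$ and $\sqrt S\le|H|+\sqrt{S_u}$. For every $\epsilon>0$ it follows that

$$\tfrac12\int\log(|H|^2+P)\ \le\ C(P)\ \le\ \int\log(|H|+\epsilon)+\sqrt P/\epsilon,\tag{10}$$

where the lower bound comes from the pair $(H,|H|^2+P)$. Since $\int\log|H|=0$, the function $C$ is finite, tends to $0$ at $0$, and is unbounded. Being concave and nondecreasing, it is continuous and strictly increasing.

*Existence.* In a maximizing sequence $(F_j,S_j)$, the $F_j$ are bounded in $\mathcal H^2$ and the $S_j$ are bounded in $L^1$. Convex combinations of its tails are again maximizing. By Mazur's lemma we may assume that $F_j\to F$ in norm. Komlós' theorem [22] says that an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. So we may also assume that $S_j\to S$ almost everywhere.

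By Fatou's lemma, $(F,S)$ is admissible and has power at most $P$. Fatou's lemma applied to $\epsilon S_j-\log S_j$ gives

$$\limsup\int\log S_j\le\int\log S+\epsilon\sup_j\int S_j .$$

So $(F,S)$ is optimal. Its power equals $P$ because $C$ is strictly increasing.

*Necessity of (2).* Let $1/(2\lambda)>0$ be a supergradient of $C$ at $P$. Every optimal pair minimizes $\mathcal P-\lambda\int\log S$ over all admissible pairs. Pointwise minimization in $S$ gives $S=\max(\lambda,|F|^2)$. Thus $F$ minimizes $\int\phi(|F|^2)-2\langle F,H\rangle$ on $\mathcal A$, where

$$\phi(x):=\min_{S\ge x}(S-\lambda\log S),\qquad\phi'(x)=(1-\lambda/x)^+ .$$

Differentiation in the direction $z^j$ gives the second part of (2); the integrals there are real by symmetry. If $w=0$ almost everywhere, then (2) forces $H\equiv1$, which is excluded.

*Inequality (3), sufficiency, and uniqueness.* Suppose $(F,S)$ satisfies (2). Concavity of the logarithm gives $\lambda\log(\tilde S/S)\le(1-w)(\tilde S-S)$. Also $wS=w|F|^2$, and $\langle\tilde F-F,H\rangle=\langle\tilde F-F,wF\rangle$. Hence the value of $\mathcal P-\lambda\int\log S$ at $(\tilde F,\tilde S)$ exceeds its value at $(F,S)$ by at least

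$$\int w(\tilde S-|F|^2)-2\langle\tilde F-F,wF\rangle=\int w\big(\tilde S-|\tilde F|^2+|\tilde F-F|^2\big).$$

This is nonnegative, so $(F,S)$ is optimal at its own power, and (3) holds. Any other optimal pair has $\tilde F=F$ on a set of positive measure, hence everywhere. Then $\tilde S=\max(\lambda,|F|^2)=S$.

*Part iii).* By (2), $w\bar F-\bar H\in\mathcal H^2$. On the circle, $z^m\bar q$ and $z^m\bar q\bar H=z^m\bar p$ are polynomials. So $z^m\bar qw\bar F\in\mathcal H^2$, and

$$\Pi:=(qF)(z^m\bar qw\bar F)=z^m|q|^2w|F|^2$$

belongs to the Hardy space $\mathcal H^1$. The function $z^{-m}\Pi$ is real and nonzero, and it has no Fourier coefficients below index $-m$. It is therefore a real trigonometric polynomial of degree at most $m$.

It follows that $\log w$ is integrable. In particular $w>0$ almost everywhere, so $S=|F|^2$. The zeros of $\Pi$ are symmetric about the circle, so at most $m$ lie inside it. The inner factor of $F$ divides that of $\Pi$, which proves the claim. ∎

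## Appendix B: Proof of Proposition 2

### 1) Lower bounds

Take any strategy that stabilizes with power $P$, and consider the first $T$ channel uses. The matrix $Q=\mathbf E[uN']$ is strictly lower triangular, and $u-QN$ is orthogonal to $N$. Write its second-moment matrix as $VV'$, and put $X=\mathbf H_T+Q$. The linear code $(X,V)$ has the same energy and the same $\mathbf E[yy']$ as the strategy. By the maximum entropy property of the Gaussian law and (6),

$$I(x_0,d;y)=h(y)-h(N)\le TC(P)+o(T).$$

On the other hand, $x_T-A^Tx_0$ is a function of $(d,y)$, and $\mathbf E\|x_T\|^2$ is bounded. So

$$I(x_0,d;y)\ge h(x_0)-h(x_0\mid d,y)\ge T\log|\det A|-O(1).$$

Hence $P_{\rm all}\ge P_0$.

Now let the strategy be linear. Setting $d=0$ cannot increase any second moment. What remains is a linear code with $x_0=\Sigma^{1/2}W$, where $\Sigma$ is the covariance of $x_0$. The conditional covariance of $x_T$ given $y$ is $A^T\Sigma^{1/2}J^{-1}\Sigma^{1/2}(A^T)'$, and it is bounded. Thus

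$$J\succeq\kappa\,\Sigma^{1/2}(A^T)'A^T\Sigma^{1/2}$$

for some $\kappa>0$. Yamamoto's theorem gives $r\in\mathcal R_n(P)$. If $P_{\rm lin}=P_0$, closedness gives $r\in\mathcal R_n(P_0)$, and Proposition 1 gives $r\prec_w\rho(P_0)$.

### 2) Reduction to one block

Use real Jordan coordinates, so that column $i$ of $A^T$ has norm at most $e^{T(r_i+o(1))}$. Suppose that for some $T\ge n$ there is a procedure with the following property. Given any vector $\zeta$ known to the encoder at the start of a block of length $T$, with $\mathbf E\|\zeta\|^2\le1$, it spends energy at most $TP$ and gives the receiver an estimate $\hat\zeta$ with

$$\mathbf E\|A^T(\zeta-\hat\zeta)\|^2\le1/2.\tag{11}$$

Then the plant can be stabilized with power $P$, by a linear strategy if the procedure is linear.

To see this, put $\hat x_0=0$ and $e_j=x_{jT}-\hat x_j$. In block $j$, send $\zeta=e_j/\sigma$ for a constant $\sigma$. By controllability, the controller can meanwhile apply inputs, linear in $\hat x_j$, whose effect at the end of the block is $-A^T\hat x_j$. It then sets $\hat x_{j+1}=\sigma A^T\hat\zeta$, which the encoder also knows. If $\tilde d_j$ is the accumulated disturbance of the block, then

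$$x_{(j+1)T}=A^Te_j+\tilde d_j,\qquad e_{j+1}=\sigma A^T(\zeta-\hat\zeta)+\tilde d_j .$$

The last two terms are independent. Choose $\sigma^2\ge\max(\mathbf E\|x_0\|^2,2\mathbf E\|\tilde d_0\|^2)$. Induction gives $\mathbf E\|e_j\|^2\le\sigma^2$ for all $j$. The second moments of $x_{jT}$, of $\hat x_j$, and of all intermediate states are then bounded.

### 3) Sending a vector that need not be Gaussian

Let $R\in\mathcal R_k(P')$ have positive entries, with $P'<P$. Take a long code from a sequence that attains $R$, with $J$ diagonal. Replace $W$ by $\zeta/T$, and cancel the noise from earlier blocks as in Lemma 4. The receiver forms

$$T(J-I)^{-1}V'(XX')^{-1}y=\zeta+\xi .$$

Here $\xi$ is centered Gaussian with covariance $T^2(J-I)^{-1}$, so

$$\mathbf E\xi_i^2\le e^{-2T(R_i-o(1))}.\tag{12}$$

The square root of the energy is at most $\sqrt{\mathcal E}+\sqrt{\ell_T}+\sqrt{\mathcal E\,\mathbf E\|\zeta\|^2}/T$. So the energy is at most $TP$ for large $T$, provided $\mathbf E\|\zeta\|^2$ is bounded by a fixed constant.

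### 4) Linear strategies

Suppose $r\prec_w\rho(P_0)$, and let $P>P_0$. Proposition 1 gives $r\in\mathcal R_n(P_0)$. Lemma 3 with $G=\prod(1-e^{2r_i}z)$ shows that $2r$ is attained at some finite power. By convexity, $(1+\epsilon)r\in\mathcal R_n(P')$ for some $\epsilon>0$ and $P'<P$. Take $\hat\zeta=\zeta+\xi$. Then (12) implies (11) for large $T$, so $P_{\rm lin}=P_0$.

### 5) Nonlinear strategies

Let $P_0<P'<P$. By Proposition 1 ii), applied at a power between $P_0$ and $P'$, there is a code with $(\sqrt{\mathcal E}+\sqrt{\ell_T})^2\le TP'$ whose rate is $\kappa\sum r_i$ for some $\kappa>1$. Let $k$ be its dimension. By repetition, its list of exponents lies in $\mathcal R_k(P')$.

Consider the list in which each $\kappa r_i/k$ appears $k$ times. It has the same sum as those exponents, and each entry is at most $1/k$ of that sum. It is therefore majorized by them, and so it lies in $\mathcal R_{nk}(P')$. We use step 3 with this list and a new, large block length $T$.

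Fix $1<\kappa'<\kappa$ and put $\Delta_i=e^{-T\kappa'r_i/k}$. Expand each coordinate $\zeta_i$ in $k$ digits. That is, set $b_1=\zeta_i$, let $q_j$ be the integer nearest to $b_j/\Delta_i$, and set $b_{j+1}=b_j/\Delta_i-q_j$. Then

$$\Big|\zeta_i-\sum_{j\le k}\Delta_i^jq_j\Big|\le\Delta_i^k/2,\qquad|\Delta_iq_j|\le|\zeta_i|+1 .$$

Send the $nk$ numbers $\Delta_iq_j$, and recover each digit by rounding. The error in a digit is the integer nearest to a centered Gaussian variable whose variance is exponentially small in $T$, by (12). Its second moment therefore decays faster than any exponential. For large $T$,

$$\mathbf E(\zeta_i-\hat\zeta_i)^2\le\Delta_i^{2k}=e^{-2T\kappa'r_i}.$$

This implies (11) for large $T$, so $P_{\rm all}=P_0$. ∎

## Appendix C: Proof of Proposition 3

### 1) Two estimates

Write $H=\prod_{i\le m}(1-b_iz)/(1-c_iz)$ with $|b_i|,|c_i|<1$. For $|b|<1$ and $|z|=1$,

$$|1-bsz|^2-s|1-bz|^2=(1-s)(1-s|b|^2)\ge0 .$$

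So $\chi_b:=\log|(1-bsz)/(1-bz)|+\tau/2$ is nonnegative and has mean $\tau/2$. Since $\log|H_s/H|=\sum\chi_{b_i}-\sum\chi_{c_i}$, we get

$$\int\log^+|H_s/H|\le m\tau/2.\tag{13}$$

Next, for all $\mu,\beta>0$,

$$C(P)\le\Big(1+\frac1\beta\Big)\Big[\int\log^+\frac\mu{|H|}+\frac12\log\Big(1+\frac{\beta P}{\mu^2}\Big)\Big].\tag{14}$$

This is a form of the bound of Chen and Yanagi [23]. To prove it, take the optimal pair and $S_u$ as in Appendix A. Put $L=F/H-1\in z\mathcal H^2$ and $x=S_u/|H|^2\ge|L|^2$. Then $S/|H|^2=1+2\,\mathrm{Re}\,L+x$, and concavity gives

$$\frac\beta{1+\beta}\log\frac S{|H|^2}+\frac1{1+\beta}\log|1-\beta L|^2\le\log(1+\beta x).$$

The second term has nonnegative mean. Also $1+\beta x\le\max(1,\mu^2/|H|^2)(1+\beta S_u/\mu^2)$. Integrating and applying Jensen's inequality gives (14).

### 2) The lower bound on $\gamma$

Fix $\tau>C_n(P)/n$ and $0<\epsilon<1/n$. Put $\delta=\epsilon(1-s)$ and $K=2n(5/\epsilon)^{2n-1}$. Define $\mu>0$ and a symmetric set of angles $\Omega$ by

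$$P=K^2s^{-4n}(1-s^2)\mu^2,\qquad\Omega=\{\omega:|H(se^{i\omega})|\le\mu\}.$$

We claim that $\Omega\cap[\delta,\pi-\delta]$ does not contain $n$ points at mutual distances at least $\delta$. Suppose that it contains such points $\omega_j$, and list the numbers $se^{\pm i\omega_j}$ as $a_1,\dots,a_{2n}$. For $i\ne j$ we have $|a_i-a_j|\ge2s\delta/\pi$, so

$$\frac{|1-\bar a_ja_i|}{|a_i-a_j|}\le1+\frac{1-s^2}{|a_i-a_j|}\le\frac5{s\epsilon}.$$

With $\theta_i(z)=\prod_{j\ne i}(z-a_j)/(1-\bar a_jz)$, define

$$G(z)=H(z)-z\sum_i\frac{H(a_i)}{a_i}\,\frac{\theta_i(z)}{\theta_i(a_i)}\,\frac{1-s^2}{1-\bar a_iz}.$$

Then $G\in\mathcal A$, it vanishes at every $a_i$, and

$$\|G-H\|\le Ks^{-2n}\sqrt{1-s^2}\,\mu=\sqrt P .$$

Lemma 3 and deletion of $n$ coordinates give $C_n(P)\ge n\tau$, a contradiction. This proves the claim.

It follows that $\Omega$ has length at most $4n\delta<2\pi$. Each of its points is thus within $2n\delta$ of an angle at which $|H_s|=\mu$. The angular derivative of $\log|H_s|$ is at most $2m/(1-s)$ in absolute value. Therefore

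$$\int\log^+\frac\mu{|H_s|}\le\frac{4n\delta}{2\pi}\cdot4nm\epsilon\le3n^2\epsilon^2m\tau .$$

Combine this with (13), and apply (14) with $\beta=1/\epsilon$. We have $P/\mu^2\le K^2(e^{4n\tau}-1)$. Also $\log(1+M(e^x-1))\le Mx$ for $M\ge1$ and $x\ge0$. Hence

$$C(P)\le(1+\epsilon)\,\tau\Big[m\Big(\frac12+3n^2\epsilon^2\Big)+\frac{2nK^2}\epsilon\Big].$$

Let $\tau\downarrow C_n(P)/n$. The resulting bound on $C(P)/C_n(P)$ is uniform in $H$ and $P$. Letting $m\to\infty$ and then $\epsilon\to0$ gives $\liminf m\gamma(n,m)\ge2n$.

### 3) The upper bound on $\gamma$: reduction to harmonic functions

Inequality (8) with $G=H$, and the lower bound in (10), give

$$C_n(P)\le n\tau+\frac{\sqrt P}{\min_{|z|=s}|H|},\qquad C(P)\ge\int\log^+\frac{\sqrt P}{|H|}.$$

For a continuous function $\varphi$ on the closed disc, put

$$\Lambda_s(\varphi):=\int\Big(\min_{|z|=s}\varphi-\varphi\Big)^+ .$$

This functional is positively homogeneous, is unchanged by adding constants, and is continuous under uniform convergence.

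Let $H_0$ have order at most $m_0$, and let $\mu=\min_{|z|=s}|H_0|$. Choose $l=\lfloor m/m_0\rfloor$, $H=H_0^l$ and $\sqrt P=\mu^l/l$. Then

$$C_n(P)\le n\tau+1/l,\qquad C(P)\ge l\Lambda_s(\log|H_0|)-\log l .$$

Whenever the denominator below is positive, it follows that

$$\limsup_{m\to\infty}m\gamma(n,m)\le\frac{n\tau}{\Lambda_s(m_0^{-1}\log|H_0|)}.\tag{15}$$

Now let $\varphi$ be harmonic in the disc and smooth up to the boundary, with $\varphi(\bar z)=\varphi(z)$. Suppose that its radial derivative on the circle satisfies $\int|\partial_r\varphi|=1$. Comparing Fourier coefficients gives

$$\varphi(z)-\varphi(0)=\frac1{2\pi}\int_{-\pi}^{\pi}\log|1-ze^{-i\omega}|\,\nu(\omega)\,d\omega,\qquad\nu:=-2\partial_r\varphi .$$

The positive and negative parts of $\nu$ are even probability densities with respect to $d\omega/2\pi$. Replace $z$ by $\varrho z$, with $\varrho<1$ close to 1. Then approximate each density weakly by a symmetric uniform distribution on $m_0$ points. This shows that $\varphi-\varphi(0)$ is a uniform limit, on the closed disc, of functions $m_0^{-1}\log|H_0|$ with $H_0\in\mathcal A$ of order at most $m_0$.

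By (15) and homogeneity, it now suffices to find $\varphi$ and $\tau$ for which

$$\frac{\Lambda_s(\varphi)}{\tau\int|\partial_r\varphi|}\tag{16}$$

exceeds any given number less than $1/2$.

### 4) Construction of $\varphi$

Let $\varphi_0$ be the harmonic extension of a smooth even function with values in $[0,1]$. Choose this function to equal $0$ on $\Omega_0=\{|\omega|\le\pi/2-\eta\}$, to equal $1$ for $\pi/2+\eta\le|\omega|\le\pi$, and to have second derivative $O(\eta^{-2})$. On the circle, $\psi:=-\partial_r\varphi_0$ is given by

$$\psi(\omega)=\frac1{2\pi}\int_0^\pi\frac{\varphi_0(\omega+t)+\varphi_0(\omega-t)-2\varphi_0(\omega)}{2\sin^2(t/2)}\,dt .$$

Thus $\psi\le0$ where $\varphi_0=1$, and $|\psi|=O(1/\eta)$ everywhere. On $\Omega_0$,

$$\psi(\omega)\ge\frac1{2\pi}\cot\frac{\pi/2-|\omega|+\eta}2 .$$

As $\eta\to0$, it follows that $\int\psi1_{\Omega_0}\to\infty$, while $\int\psi^+-\int\psi1_{\Omega_0}=O(1)$. Since $\psi$ has mean zero,

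$$\frac{\int\psi1_{\Omega_0}}{\int|\psi|}\to\frac12.\tag{17}$$

Fix $\eta$ and take the harmonic function $\varphi=\varphi_0+\tau\,r\partial_r\varphi_0$. Taylor's formula gives, uniformly in $\omega$,

$$\varphi(se^{i\omega})=\varphi_0(e^{i\omega})+O(\tau^2)\ge-O(\tau^2).$$

On the arc $\Omega_0$ of the unit circle we have $\varphi=-\tau\psi$. Therefore

$$\Lambda_s(\varphi)\ge\tau\int\psi1_{\Omega_0}-O(\tau^2),\qquad\int|\partial_r\varphi|=\int|\psi|+O(\tau).$$

Choose first $\eta$ and then $\tau$ small. By (17), the ratio (16) then exceeds any given number less than $1/2$. Hence $\limsup m\gamma(n,m)\le2n$. ∎

## References

[1] J. Liu and N. Elia, "Convergence of fundamental limitations in feedback communication, estimation, and feedback control over Gaussian channels," arXiv:0910.0320, 2009.

[2] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

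[3] S. Butman, "A general formulation of linear feedback communication systems with solutions," *IEEE Trans. Inf. Theory*, vol. 15, 1969.

[4] J. Su, G. Han, and S. Shamai, "Second-order Schalkwijk–Kailath coding for autoregressive Gaussian channels," arXiv:2601.09329, 2026.

[5] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[6] Y.-H. Kim, "Feedback capacity of stationary Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[7] T. Liu and G. Han, "Feedback capacity of stationary Gaussian channels further examined," arXiv:1702.03059, 2017.

[8] J. Su, Y. Xu, and G. Han, "Variational characterization of Gaussian feedback capacity: Approximation and attainment," arXiv:2609.15977, 2026.

[9] D. Fay and O. Sabag, "Feedback capacity of stationary Gaussian channels: An optimal Schalkwijk–Kailath scheme," arXiv:2609.12069, 2026.

[10] J. Su and G. Han, "Feedback capacity of ARMA Gaussian channels: A Hermite interpolation approach," arXiv:2612.26803, 2026.

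[11] N. Elia, "When Bode meets Shannon: Control-oriented feedback communication schemes," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[12] E. Ardestanizadeh and M. Franceschetti, "Control-theoretic approach to communication with feedback: Fundamental limits and code design," arXiv:1006.5265, 2010.

[13] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[14] A. A. Zaidi, T. J. Oechtering, S. Yüksel, and M. Skoglund, "Stabilization of linear systems over Gaussian networks," arXiv:1307.7533, 2013.

[15] R. H. Middleton, A. J. Rojas, J. S. Freudenberg, and J. H. Braslavsky, "Feedback stabilization over a first order moving average Gaussian noise channel," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[16] B. Han, O. Sabag, V. Kostina, and B. Hassibi, "Coded Kalman filtering over MIMO Gaussian channels with feedback," arXiv:2406.17196, 2024.

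[17] S. Jin, J. Li, S. Hara, and W. Chen, "Linear coding of LTI sources over vector Gaussian channels: A majorization approach," arXiv:2608.29511, 2026.

[18] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[19] P. Schmidt and F. Spitzer, "The Toeplitz matrices of an arbitrary Laurent polynomial," *Math. Scand.*, vol. 8, 1960.

[20] T. Yamamoto, "On the extreme values of the roots of matrices," *J. Math. Soc. Japan*, vol. 19, 1967.

[21] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[22] J. Komlós, "A generalization of a problem of Steinhaus," *Acta Math. Acad. Sci. Hungar.*, vol. 18, 1967.

[23] H. W. Chen and K. Yanagi, "Refinements of the half-bit and factor-of-two bounds for capacity in Gaussian channel with feedback," *IEEE Trans. Inf. Theory*, vol. 45, 1999.
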